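# Hierarchical Multi-Task Learning in Polynomial Time: a Cascade Based on Two Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks differ by unknown transformations of the input, many small samples can replace one large sample. The general procedures which achieve this search over equivalence classes of hypotheses, and are inefficient even when a single task is easy to learn. Zweig and Weinshall replaced the search by a cascade of empirical risk minimization (ERM) problems on pooled data, which is justified only under additional assumptions on the transformations.

We give a cascade which needs none of those assumptions. It converts any distribution-free statistical query learner into a hierarchical multi-task learner for a noise-free target, using two examples from each auxiliary task. Suppose that the task distributions at level $l$ span a space of dimension $K_l$. Then the running time is polynomial in $K_0$ and in the cost of the base learner, level $l\ge1$ needs $\mathrm{poly}(K_{l-1}/\epsilon)$ tasks, and the target, at level $L$, needs $\tilde O(K_{L-1}^5/\epsilon^2)$ examples. Only the amount of data at the root depends on the hypothesis class. The result covers halfspaces with no margin or distributional assumption. We also prove that ERM cannot serve as the base procedure of such a reduction.

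## 1. Introduction

Related tasks reduce the number of examples needed to learn a target task. We ask when this reduction can be obtained efficiently: does an efficient learner for one task with a large sample yield an efficient learner for a hierarchy of tasks with small samples?

Sample bounds for multi-task learning go back to (Baxter, 2000). (Ben-David and Borbely, 2008) obtained bounds for an individual target, assuming that the tasks are related by a group of domain transformations. (Zweig and Weinshall, 2013) extended that model to a chain of groups, and observed that its central step, the choice of an equivalence class of hypotheses, is not constructive. Their cascade, CMT-ERM, instead pools the tasks at each level and solves one ERM problem. Its guarantee rests on two assumptions, transformation-multiplicativity and indifference. Later work showed that very few examples per task can be statistically sufficient (Aliakbarpour et al., 2024).

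The efficient algorithms known to us exploit a particular model. (Bairaktari et al., 2023) learn halfspaces with a margin over a few shared features. They also show, under a hardness assumption and for a specific marginal, that attribute-efficient learning does not imply efficient multi-task learning. Closest to our work are the results on mixtures of linear regression tasks. (Kong et al., 2020) find a low-dimensional subspace from many tasks with two examples each, and use a few larger tasks within it. (Jain et al., 2023) apply this idea to successive gradients, assuming hypercontractive and well-conditioned inputs. (Diakonikolas et al., 2025) reduce the task size when higher moments are certifiably bounded.

In this work we give a general reduction. The base procedure may be any distribution-free statistical query learner (Kearns, 1998). Conjunctions, decision lists and halfspaces all have such learners (Kearns, 1998; Blum et al., 1998; Dunagan and Vempala, 2008). Consider, for example, halfspaces on $\{0,1\}^D$ and tasks related by a group of order $K$. Given $\mathrm{poly}(D,K,1/\epsilon)$ auxiliary tasks with two examples each, we learn the target in time $\mathrm{poly}(D,K,1/\epsilon)$ from $\tilde O(K^5/\epsilon^2)$ of its own examples, whatever the value of $D$.

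The difficulty is one of precision. A general learner needs answers whose accuracy is inverse polynomial in $D$, and the target sample is far too small to supply them. We therefore do not answer the queries for the target distribution. We answer them for an *unknown reweighting* of it, which has the same labels and is an equally good input for a distribution-free learner.

Section 2 defines the setting. Section 3 analyzes the reweighting step (Theorem 1). Section 4 builds the cascade and proves the main result (Theorem 2). Section 5 shows that ERM cannot replace statistical queries (Theorem 3), and that several other requirements of Theorem 2 are necessary.

## 2. Hierarchical Multi-Task Setting

We review related tasks and statistical queries in Section 2.1, introduce the rank of a level in Section 2.2, and outline the approach in Section 2.3.

### 2.1. Background

Let $\mathcal X$ be a countable domain and $\mathcal Z=\mathcal X\times\{0,1\}$. For a distribution $P$ on $\mathcal Z$, write $P\phi$ for the mean of $\phi$ and $Er^P(h)$ for the error of $h$. We call $P$ *realizable* if $Er^P(h)=0$ for some $h$ in the class $\mathbb H$. For a bijection $f$ of $\mathcal X$, let $fP$ be the law of $(f(x),b)$ when $(x,b)\sim P$.

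**Definition 1** A *hierarchy* of depth $L\ge1$ with target $P$ consists of sets of tasks $\mathcal T_0\supseteq\dots\supseteq\mathcal T_L=\{1\}$ and finite groups $\mathcal F_0\supseteq\dots\supseteq\mathcal F_L=\{\mathrm{id}\}$ of bijections of $\mathcal X$, such that every task $i\in\mathcal T_l$ has distribution $f_iP$ for some $f_i\in\mathcal F_l$.

The learner knows the sets $\mathcal T_l$, and can draw and apply a uniform element of $\mathcal F_l$. The $f_i$ are arbitrary and unknown. We do not need the factorization into shared transformations used in (Zweig and Weinshall, 2013).

A *query* is a function $\mathcal Z\to[-1,1]$. Throughout, $0<\tau\le\epsilon\le1/2$ and $0<\delta\le1/2$, and logarithms are binary.

**Definition 2** A $(t,\tau)$-*learner* for $\mathbb H$ is an algorithm $A$ which, given $\delta'\le1/2$, runs for at most $t\log(1/\delta')$ steps, asks queries, and outputs a hypothesis. Queries and hypotheses are described by circuits. For every realizable $P'$, and every way of answering each query $\psi$ within $\tau$ of $P'\psi$, the output has error at most $\epsilon/4$ on $P'$ with probability at least $1-\delta'$.

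Any distribution-free statistical query learner takes this form after repetition and validation by further queries. We count an arithmetic operation, or the drawing and application of a transformation, as one step. All estimates below are computed from empirical means over fresh data, so Hoeffding's inequality applies although the queries are chosen adaptively.

### 2.2. The Rank of a Level

**Definition 3** The *rank* of level $l$ is the dimension of the linear span of $\{fP:f\in\mathcal F_l\}$. The learner is given upper bounds $K_0\ge\dots\ge K_{L-1}$ on the ranks.

One may always take $K_l=|\mathcal F_l|$, but the rank can be much smaller. If $\mathcal X=[k]\times\mathcal X'$ and the group permutes the first coordinate, its order may be $k!$ while the rank is at most $k^2$.

For bounded functions define
$$\langle\phi,\psi\rangle_l=\mathbb E_{f\in\mathcal F_l}\big[(fP)\phi\cdot(fP)\psi\big],\qquad \|\phi\|_l^2=\langle\phi,\phi\rangle_l .$$
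In particular $\|\phi\|_L=|P\phi|$. Let $Q=\mathbb E_{f\in\mathcal F_0}\,fP$, and let $\|\cdot\|_Q$ be the norm of $L^2(Q)$.

**Lemma 1**

(a) Two examples from a task in $\mathcal T_l$ give an unbiased estimate in $[-1,1]$ of $\langle\phi,\psi\rangle_l$, for any queries $\phi,\psi$. One example gives a draw from $Q$.

(b) The form $\langle\cdot,\cdot\rangle_l$ is positive semidefinite, of rank at most $K_l$.

(c) $\|\phi\|_j\le\sqrt{K_l}\,\|\phi\|_l$ for $l\le j\le L$ with $l<L$, and $\|\phi\|_0\le\|\phi\|_Q$.

*Proof.* For (a), apply one uniform $f\in\mathcal F_l$ to both examples, obtaining $z,z'$. Since $ff_i$ is uniform, $\phi(z)\psi(z')$ has the required mean. For $l=0$ we have $z\sim Q$.

The functions $a_\phi(f)=(fP)\phi$ form a space $V\subseteq L^2(\mathcal F_l)$ of dimension at most $K_l$, which gives (b). Left translations are isometries of $V$. Hence the sum of squares of an orthonormal basis of $V$ is constant on $\mathcal F_l$, and so equals $\dim V$. By Cauchy–Schwarz, $|a_\phi(f)|\le\sqrt{K_l}\|\phi\|_l$ for every $f\in\mathcal F_l$. This gives the first part of (c). The second is Jensen's inequality. ∎

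### 2.3. Learning Paradigm - Pooling Pairs

By Lemma 1, pooled pairs reveal the linear relations which all tasks at a level impose on the answers to queries. They leave about $K_0$ coordinates of the target undetermined. Finding these to accuracy $\tau$ directly would take about $1/\tau^2$ target examples, or about $\tau^{-K_0}$ guesses.

We use the deeper levels to find the coordinates only coarsely. This gives an approximation
$$P\approx\nu_0+c_1\nu_1+\dots+c_r\nu_r ,$$
where each $\nu_i$ can be evaluated accurately from pairs, $\nu_1,\dots,\nu_r$ are small, and the coefficients $c_i$ are small but unknown. The uncertainty due to the $c_i$ is far larger than $\tau$. The next section shows that it is nevertheless harmless.

## 3. A Single Step of the Cascade

We define the step in Section 3.1, state two assumptions in Section 3.2, and prove correctness under them in Section 3.3. The cascade will enforce both assumptions.

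### 3.1. The Reweighting Procedure

The input consists of linear functionals $\nu_0,\dots,\nu_r$ with $|\nu_i\phi|\le\Gamma\|\phi\|_Q$, and weights $\omega_1,\dots,\omega_r>0$ with $\sum_i\omega_i\le1/4$. We assume that we can sample $Q$ and estimate $\nu_i\phi$ to any inverse polynomial accuracy. Put
$$\kappa=\tau/100,\qquad\eta=\frac{\kappa}{4(r+1)}.$$

A *word* $w$ is a finite sequence over $\{1,\dots,r\}$. Its weight $\omega_w$ is the product of the weights of its letters, so $\sum_w\omega_w\le4/3$. A *random word* is formed by repeatedly appending the letter $i$ with probability $\omega_i$, and stopping with the remaining probability. It equals $w$ with probability at least $3\omega_w/4$.

**Definition 4** REWEIGHT starts from the functions $u_0=\dots=u_r=0$ on $\mathcal Z$ and repeats the following round.

1. Let $R=\{z:u_0(z)>\max_{i\ge1}|u_i(z)|\}$, where an empty maximum is $0$. For $w=i_1\dots i_k$, let $v_w=\prod_{j}(u_{i_j}/u_0)$ on $R$ and $v_w=0$ elsewhere.
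2. Run $A$. Answer each query $\psi$ by the ratio of estimates, each within $\kappa$, of $Q(u_01_R\psi)$ and $Q(u_01_R)$. Answer $0$ if the denominator vanishes. Let $h$ be the output, and let $\Psi$ contain the queries asked and the constant $1$.
3. Draw $\lceil2\kappa^{-1}\log(1/\delta')\rceil$ random words, and add the empty word. Let $\Phi$ consist of $\psi v_w$ for these words and all $\psi\in\Psi$, together with $1-1_R$ and $\mathrm{sign}(u_i)$ for $i\ge1$.
4. Estimate $\nu_i\phi-Q(u_i\phi)$ within $\eta$, for all $i\ge0$ and $\phi\in\Phi$. If no estimate exceeds $2\eta$ in absolute value, return $(h,\Phi)$. Otherwise choose one that does, and add $\pm\eta\phi$ to $u_i$, with the sign of the estimate.

Step 4 is the standard boosting of a density against tests (Trevisan et al., 2009). Running a query algorithm against a model which is then corrected is also standard; see (Feldman, 2017). The new element is the family of tests $\psi v_w$.

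**Lemma 2** If all estimates are accurate, REWEIGHT makes at most $(r+1)\Gamma^2/\eta^2$ updates. On return, $|\nu_i\phi-Q(u_i\phi)|\le3\eta$ for all $i$ and all $\phi\in\Phi$.

*Proof.* Write $\nu_i\phi=Q(p_i\phi)$ with $\|p_i\|_Q\le\Gamma$. At an update the true discrepancy is at least $\eta$, so $\|p_i-u_i\|_Q^2$ falls by at least $2\eta^2-\eta^2$. The second claim follows from the stopping rule. ∎

Consequently $|u_i|\le\Gamma^2/\eta$, so each estimate needs polynomially many draws. All the $u_i$ are computed by one circuit, which grows by polynomially many gates per round.

### 3.2. Two Assumptions

Fix, before the call, a realizable $P$ and numbers $c_i$ with $|c_i|\le\omega_i$. The procedure does not know the $c_i$. The assumptions concern only the returned list $\Phi$.

**Assumption 1** $\big|P\phi-\nu_0\phi-\sum_{i\ge1}c_i\nu_i\phi\big|\le\kappa$ for all $\phi\in\Phi$.

**Assumption 2** $\sum_{i\ge1}\max_{\phi\in\Phi}|\nu_i\phi|\le\epsilon/4$.

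In each round put $u=u_0+\sum_{i\ge1}c_iu_i$. In the last round, Assumption 1 and Lemma 2 give
$$|P\phi-Q(u\phi)|\le\kappa+\tfrac54\cdot3\eta\le2\kappa\qquad(\phi\in\Phi).\tag{1}$$

**Lemma 3** Under Assumptions 1 and 2, the last round has $P(R)\ge1-\epsilon/2$.

*Proof.* Outside $R$ we have $u\le\frac54\sum_{i\ge1}|u_i|$. Since $\mathrm{sign}(u_i)\in\Phi$,
$$\sum_{i\ge1}Q|u_i|\le\epsilon/4+3r\eta\le\epsilon/4+\kappa .$$
Applying (1) to $1-1_R$ gives $1-P(R)\le2\kappa+\frac54(\epsilon/4+\kappa)\le\epsilon/2$. ∎

### 3.3. Correctness

**Theorem 1** For a suitable $\delta'$, with probability at least $1-\delta$, REWEIGHT stops within $\mathrm{poly}(t,r,\Gamma,1/\tau,\log(1/\delta))$ steps and estimates, and its output has the following property: if Assumptions 1 and 2 hold, then $Er^P(h)\le\epsilon$.

*Proof.* In each round let $g=u_0/u$ on $R$ and $g=0$ elsewhere. On $R$ we have $|u/u_0-1|\le1/4$, so $u>0$ and $4/5\le g\le4/3$ there. The geometric series gives
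$$g=\sum_wc_wv_w,\qquad c_{i_1\dots i_k}=\prod_j(-c_{i_j}),\qquad|c_w|\le\omega_w .\tag{2}$$
When $Pg>0$, let $P'$ have density $g/Pg$ with respect to $P$. This distribution is realizable, and is determined before $A$ is run.

Call a word $w$ *bad* if $|P(\psi v_w)-Q(u\psi v_w)|>2\kappa$ for some $\psi\in\Psi$. The bad words are determined before Step 3. In a given round, each of the following events has probability at most $\delta'$:

- A given estimate is inaccurate.
- The bad words have total weight above $\kappa$, and none is drawn.
- All answers are within $\tau$ of their means under $P'$, and $Er^{P'}(h)>\epsilon/4$. To see this, apply Definition 2 with any invalid answer replaced by the exact mean.

Word lengths have geometric tails. By Lemma 2 we can therefore choose $\delta'=\delta/\mathrm{poly}$ so that, with probability at least $1-\delta$, none of these events occurs and the time bound holds. Suppose this is the case and that both assumptions hold, and consider the last round.

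By (1), no drawn word is bad, so the bad words have weight at most $\kappa$. Also $1_R\in\Phi$, so $Q(|u|1_R)=Q(u1_R)\le1+2\kappa$. Hence every word has discrepancy at most $3$. Since $ug=u_01_R$, summing (2) over the good and the bad words gives
$$|P(\psi g)-Q(u_01_R\psi)|\le\tfrac43\cdot2\kappa+3\kappa\le6\kappa\qquad(\psi\in\Psi).$$

The numerator and denominator in Step 2 are thus within $7\kappa$ of $P(\psi g)$ and $Pg$. By Lemma 3, $Pg\ge\frac45\cdot\frac34=\frac35$. Each answer therefore differs from $P'\psi$ by at most
$$\frac{14\kappa}{3/5-7\kappa}\le\tau .$$
It follows that $Er^{P'}(h)\le\epsilon/4$. Finally $1_R\le\frac54g$ and $Pg\le\frac43$, so
$$Er^P(h)\le\frac\epsilon2+\frac54\cdot\frac43\cdot\frac\epsilon4\le\epsilon .\qquad∎$$

## 4. The Multi-Task Query Cascade

We now construct the functionals $\nu_i$. The cascade has several stages, each holding a short list of queries. A stage expresses the list of the preceding stage through its own list, at a coarser accuracy. Only the last list is evaluated on the target.

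### 4.1. Stages and Dictionaries

Let $B$ be the least power of two which is at least $\max\{512,K_{L-1},1/\epsilon\}$. Let $J\ge1$ be the least integer with $B^{2^J}\ge\max\{K_0,1/\tau\}$. For $0\le s\le J$ put $B_s=B^{2^{J-s}}$. Then $B_{s-1}=B_s^2$ and $B_0\le\max\{B,K_0,1/\tau\}^2$.

Stage $s$ takes its tasks from a level $l(s)$. For $s<J$ this is the least $l$ with $K_l\le B_s$, and $l(J)=L-1$. Thus $l(0)=0$ and $l(s)$ is nondecreasing. Write $\|\cdot\|_{(s)}$ for $\|\cdot\|_{l(s)}$, and set
$$\sigma_s=B_s^{-18},\qquad N_s=40K_{l(s)}\log B_s,\qquad\mu_s=2^{s-J-1}.$$
We have $K_{l(s)}\le B_s$, $N_s\le B_s^2$, $\mu_s\ge1/B_s$ and $\sum_s\mu_s\le1$.

**Definition 5** The *dictionary* $\mathcal D_s$ is a list of queries, initially empty. Write $\beta\cdot\mathcal D_s$ for a linear combination of its members, and $|\beta|$ for the Euclidean norm. For a bounded function $\psi$ let
$$E_s(\psi)^2=\min_\beta\Big\{\|\psi-\beta\cdot\mathcal D_s\|_{(s)}^2+\sigma_s^2|\beta|^2\Big\},$$
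and let $\rho_s(\psi)$ be the minimizer.

If $G_s$ is the Gram matrix of $\mathcal D_s$ at level $l(s)$, then
$$\rho_s(\psi)=(G_s+\sigma_s^2I)^{-1}\big(\langle\chi,\psi\rangle_{l(s)}\big)_{\chi\in\mathcal D_s},$$
so $\rho_s$ is linear. The function $E_s$ is a seminorm which can only decrease as $\mathcal D_s$ grows, and
$$\sigma_s|\rho_s(\psi)|\le E_s(\psi)\le\|\psi\|_{(s)}.\tag{3}$$

The next lemma is the usual determinant argument; see (Abbasi-Yadkori et al., 2011).

**Lemma 4** If every query $\phi$ has $E_s(\phi)\ge\sigma_s$ just before it is appended to $\mathcal D_s$, then $|\mathcal D_s|<N_s$ at all times.

*Proof.* Put $K=K_{l(s)}$. By Lemma 1(b), queries can be represented by vectors $a_\phi\in\mathbb R^K$ of norm at most $1$ with the same inner products. With $S=\sigma_s^2I+\sum_{\chi\in\mathcal D_s}a_\chi a_\chi^\top$ we have $E_s(\phi)^2=\sigma_s^2\,a_\phi^\top S^{-1}a_\phi$. Each insertion therefore at least doubles $\det S$. After $N_s$ insertions we would have
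$$B_s^{40K}=2^{N_s}\le(1+N_s/\sigma_s^2)^K\le(1+B_s^{38})^K,$$
which is false. ∎

### 4.2. Sifting a Query

For $s\ge1$, let $W_s$ be the matrix with columns $\rho_s(\chi)$, $\chi\in\mathcal D_{s-1}$. Whenever $\mathcal D_{s-1}$ or $\mathcal D_s$ grows, we estimate all inner products at level $l(s)$ among the members of these two lists. The accuracy is $B_s^{-C_0}$, for a large absolute constant $C_0$.

While the size bounds of Lemma 4 hold, there are at most $2B_s^4$ members. Also $\|(G_s+\sigma_s^2I)^{-1}\|\le B_s^{36}$. The estimates therefore yield:

- a matrix $\hat W_s$ with $\|\hat W_s-W_s\|\le\sigma_s/(5B_s)$;
- the value of $E_s(\beta\cdot\mathcal D_{s-1})$ within $\sigma_s/2$, for all $|\beta|\le5$.

Define the linear maps
$$\beta_0(\phi)=\rho_0(\phi),\qquad\beta_s(\phi)=\hat W_s\,\beta_{s-1}(\phi),\qquad\phi^{(s)}=\beta_s(\phi)\cdot\mathcal D_s,$$
and put $\phi^{(-1)}=\phi$. By (3), $\|W_s\|\le B_{s-1}/\sigma_s=B_s^{20}$, so $\|\hat W_s\|\le B_s^{21}$. Since $B_1\cdots B_J\le B_0$, Lemma 1(c) and (3) give
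$$|\beta_s(\phi)|\le B_0^{39}\|\phi\|_Q.\tag{4}$$

Tasks at level $0$ give $E_0(\phi)$ and $\beta_0(\phi)$, and hence every $\beta_s(\phi)$, to any inverse polynomial accuracy. So for $s\ge1$ we can estimate $E_s(\phi^{(s-1)})$ within $\sigma_s$ whenever $|\beta_{s-1}(\phi)|\le5$. This uses no new tasks from the deeper levels.

**Definition 6** To *sift* a query $\phi$:

1. For $s=0,\dots,J$, estimate $E_s(\phi^{(s-1)})$ within $\sigma_s$. Stop at the first $s$ where the estimate exceeds $3\sigma_s$. If there is none, $\phi$ *passes*.
2. If the loop stopped at $s$, append $\phi$ to $\mathcal D_s$. Then consider $j=s+1,\dots,J$ in turn, and append $\phi$ to $\mathcal D_j$ for as long as the estimate of $E_j(\phi)$ exceeds $3\sigma_j$.

**Lemma 5** Suppose that all estimates of inner products are accurate.

(a) If Step 1 does not stop at any of the stages $0,\dots,s$, then $|\beta_s(\phi)|\le5$ and $\|\phi^{(s-1)}-\phi^{(s)}\|_{(s)}\le5\sigma_s$.

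(b) $|\mathcal D_s|<N_s$ at all times.

(c) After each sifting, $E_{s+1}(\chi)\le4\sigma_{s+1}$ for all $s<J$ and $\chi\in\mathcal D_s$.

*Proof.* We use induction on time, so the size bounds may be assumed for the current lists.

(a) We have $E_s(\phi^{(s-1)})\le4\sigma_s$. Hence $\rho_s(\phi^{(s-1)})$ has norm at most $4$, and leaves a residual of norm at most $4\sigma_s$. For $s=0$ this proves the claim. For $s\ge1$ this vector is $W_s\beta_{s-1}(\phi)$, which by induction on $s$ is within $\sigma_s/B_s$ of $\beta_s(\phi)$. As $|\mathcal D_s|\le B_s^2$, the residual changes by at most $\sigma_s$.

(b) Suppose Step 1 stops at $s$. Then $E_s(\phi^{(s-1)})\ge2\sigma_s$. By (a) and Lemma 1(c),
$$\|\phi-\phi^{(s-1)}\|_{(s)}\le\sum_{j<s}5\sqrt{B_j}\,\sigma_j\le10B_s^{-35}\le\sigma_s .$$
So $E_s(\phi)\ge\sigma_s$ by (3). Each further insertion in Step 2 has $E_j(\phi)\ge2\sigma_j$. Lemma 4 now applies.

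(c) When $\chi$ enters $\mathcal D_s$, either $E_{s+1}(\chi)\le4\sigma_{s+1}$ already, or $\chi$ also enters $\mathcal D_{s+1}$, after which $E_{s+1}(\chi)\le\sigma_{s+1}$. The value never increases. ∎

### 4.3. The Guarantee for the Whole Hierarchy

Put
$$\omega_s=\frac{\mu_s}{4N_s},\qquad\gamma_s=\frac{\epsilon\mu_s}{20N_s},\qquad\text{so that}\quad\omega_s\gamma_s\ge B_s^{-8}.$$
Whenever a query $\chi$ enters $\mathcal D_J$, we estimate $P\chi$ within $\omega_J\gamma_J$ from fresh target examples. Let $\hat b$ be the vector of these estimates.

**Definition 7** The *query cascade* repeats the following steps.

1. Define $\nu_0\phi=\hat b\cdot\beta_J(\phi)$. For each $s$ and each $\chi\in\mathcal D_s$, define $\nu_{s,\chi}\phi=\gamma_s\,\beta_s(\phi)_\chi$ and give it weight $\omega_s$.
2. Call REWEIGHT on these functionals, obtaining $(h,\Phi)$.
3. Sift the members of $\Phi$ until one fails to pass. If all pass, output $h$.

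**Theorem 2** There is an absolute constant $C$ such that the following holds. Let $\mathbb H$ have a $(t,\tau)$-learner, and consider any hierarchy with a realizable target $P$. Suppose that each auxiliary task supplies two examples, that
$$|\mathcal T_0\setminus\mathcal T_1|\ge\Big(\frac{tK_0\log(1/\delta)}{\tau}\Big)^C,\qquad|\mathcal T_l\setminus\mathcal T_{l+1}|\ge\Big(\frac{K_{l-1}}\epsilon\Big)^C\log\frac1\delta\quad(1\le l<L),$$
and that the target supplies
$$C\,\frac{N^5}{\epsilon^2}\log\frac N\delta\quad\text{examples, where }N=K_{L-1}\log\frac{K_{L-1}}\epsilon .$$
Then, with probability at least $1-\delta$, the query cascade stops in time $\mathrm{poly}(t,K_0,L,1/\tau,\log(1/\delta))$ and outputs $h$ with $Er^P(h)\le\epsilon$.

*Proof.* Allow total failure probability $\delta\mu_s/4$ for the stored inner products of stage $s\ge1$, and $\delta/4$ for the target estimates. Allow $\delta/2$ for all other estimates and all calls to REWEIGHT. Assume that nothing fails.

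*Running time.* Every iteration except the last enlarges a dictionary. By Lemma 5(b) there are $O(B_0^2)$ iterations, each with $r=O(B_0^2)$. The weights sum to at most $\sum_sN_s\omega_s\le1/4$. By (4) and $|\hat b|\le B$ we may take $\Gamma=B_0^{40}$. Theorem 1 gives the time bound, and with it the bound on the number of tasks used at level $0$.

*The deeper levels.* A stage $s\ge1$ renews its inner products at most $2B_s^4$ times, so it uses $\mathrm{poly}(B_s)\log(1/\delta)$ tasks. Suppose $l(s)=l\ge1$. Then either $B_s<K_{l-1}$, or $s=J$ and $B_s\le1024K_{l-1}/\epsilon$. The sum over these stages is dominated by its largest term, which gives the stated bound. The target is used for fewer than $N_J=O(N)$ estimates, each within $\epsilon/(320N_J^2)$. This gives its sample size.

*Correctness.* In each iteration, let $b_s=(P\chi)_{\chi\in\mathcal D_s}$ and define
$$e_s=b_s-\hat W_{s+1}^\top b_{s+1}\quad(s<J),\qquad e_J=b_J-\hat b .$$
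For $s<J$, the entry $e_{s,\chi}$ is the mean under $P$ of $\chi-y\cdot\mathcal D_{s+1}$, where $y$ is column $\chi$ of $\hat W_{s+1}$. By Lemma 5(c) and the accuracy of $\hat W_{s+1}$, this function has $\|\cdot\|_{(s+1)}$-norm at most $5\sigma_{s+1}$. Lemma 1(c) then gives
$$|e_{s,\chi}|\le5\sqrt{B_{s+1}}\,\sigma_{s+1}=5B_s^{-35/4}\le B_s^{-8}\le\omega_s\gamma_s .$$
For $s=J$, the bound $|e_{J,\chi}|\le\omega_J\gamma_J$ holds by construction. So the numbers $c_{s,\chi}=e_{s,\chi}/\gamma_s$ satisfy $|c_{s,\chi}|\le\omega_s$, and they are fixed before REWEIGHT is called.

For $s<J$ we have $b_s\cdot\beta_s(\phi)=e_s\cdot\beta_s(\phi)+b_{s+1}\cdot\beta_{s+1}(\phi)$. Telescoping gives the exact identity
$$P\phi^{(0)}=b_0\cdot\beta_0(\phi)=\nu_0\phi+\sum_{s,\chi}c_{s,\chi}\,\nu_{s,\chi}\phi .$$

In the last iteration every $\phi\in\Phi$ passes, so the lists and matrices do not change. By Lemmas 5(a) and 1(c),
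$$|P\phi-P\phi^{(0)}|\le5\sqrt{B_0}\,\sigma_0\le\tau/100,$$
which is Assumption 1. Lemma 5(a) also gives
$$\sum_{s,\chi}\max_{\phi\in\Phi}|\nu_{s,\chi}\phi|\le\sum_s5N_s\gamma_s\le\epsilon/4,$$
which is Assumption 2. Theorem 1 completes the proof. ∎

Conjunctions, decision lists and halfspaces on $\{0,1\}^D$ have $(t,\tau)$-learners with $t$ and $1/\tau$ polynomial in $D$ and $1/\epsilon$ (Kearns, 1998; Blum et al., 1998; Dunagan and Vempala, 2008). For these classes, $D$ affects only the running time and the number of tasks at the root.

**Corollary 1**

(a) Theorem 2 with $L=1$ also holds without transformations. It suffices that the auxiliary tasks are drawn independently from an unknown population of at most $K_0$ distributions, in which $P$ has probability at least $1/K_0$. The other distributions may be arbitrary.

(b) If $\mathbb H$ is closed under $\mathcal F_{L-1}$, the large sample in Theorem 2 may come from any one task of $\mathcal T_{L-1}$. The target then reaches error $2\epsilon$, with probability at least $1-2\delta$, from $O(\epsilon^{-1}\log(|\mathcal F_{L-1}|/\delta))$ examples and one enumeration of $\mathcal F_{L-1}$.

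*Proof.* (a) The groups were used only through Lemma 1. That lemma remains true when the average over the group is replaced by the average over the population. Part (c) follows because $P$ has probability at least $1/K_0$.

(b) Apply the theorem with that task as the target. The ranks are unchanged. Some $h\circ f$ with $f\in\mathcal F_{L-1}$ has error at most $\epsilon$ on $P$. Choose the one with least empirical error, and apply the multiplicative Chernoff bound. ∎

## 5. Hard Instances

We use one synthetic family to examine the requirements of Theorem 2. Let $\mathcal X=[M]\times\{\pm1\}$. For $v\in\{\pm1\}^M$, let $h_v(a,y)=1$ if and only if $y=v_a$. Let $P_v$ have the uniform marginal and labels $h_v$. An example reveals a uniform position $a$ and the value $v_a$. The flip $(a,y)\mapsto(a,-y)$ generates a group of order two, and maps $P_v$ to $P_{-v}$.

### 5.1. Cascades Based on ERM

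An *ERM oracle* receives any weighted labeled sample, and returns the full table of a member of $\mathbb H$ with least weighted error. Minimizing over an equivalence class of a returned hypothesis needs no further call, so this model includes CMT-ERM. As in (Hazan and Koren, 2016), the class is known to the algorithm only through the oracle.

**Theorem 3** Consider an algorithm which receives $m$ examples from each of $n$ tasks, with $nm\le2^{D/12}$, and makes $q$ calls to an ERM oracle. There exist a class of at most $2^D$ hypotheses closed under the flip, an ERM oracle for it, and realizable tasks related by this group, on which the expected target error is at least
$$\tfrac12-4qm\,2^{-D/(2m)}-o(1)\qquad(D\to\infty).$$

Thus polynomially many calls require $m=\Omega(D/\log D)$, although a single task can be learned to constant error from $O(D)$ examples. In contrast, Occam's bound applied to the $2^{D+n}$ choices of a hypothesis and flips shows that exhaustive search needs only $m=O(1)$ and $n=O(D)$.

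*Proof.* Let $M=\lfloor2^{D/5}\rfloor$. Draw $v^*$ and $2^{D-1}-1$ *decoys* independently and uniformly from $\{\pm1\}^M$. The class contains $h_v$ and $h_{-v}$ for each of them. Task $i$ is $P_{\zeta_iv^*}$, with independent uniform signs $\zeta_i$. A call to the oracle amounts to maximizing a linear function $\xi\cdot v$. Ties are broken in favor of the decoys and their negatives, in a fixed order.

By Sauer's lemma, halfspaces define at most $2^{(M+1)^2}$ subsets of the cube. By a union bound, with probability $1-o(1)$ every halfspace of uniform measure at least $2^{-D/2}$ contains a decoy. With probability $1-o(1)$ all sampled positions are distinct. Condition on such decoys and such data, and on the coins of the algorithm.

The signs $\zeta_i$ and the unseen coordinates of $v^*$ remain independent and uniform. Partition $[M]$ into $m$ parts, placing the $j$th position of each task in part $j$ and the unseen positions in part $1$. Within each part, the coordinates of $v^*$ are independent and uniform.

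Fix $\xi$. Let $\theta$ be the largest value of $|\xi\cdot v|$ over the decoys, and suppose $p=\Pr[\xi\cdot v^*>\theta]$ is positive. Write $\xi\cdot v^*=\sum_jY_j$ according to the parts. Let $\theta_j$ be the largest number with $\Pr[Y_j\ge\theta_j]\ge p/(2m)$. Then $\Pr[Y_j>\theta_j]<p/(2m)$, so
$$\Pr\Big[\sum_jY_j>\sum_j\theta_j\Big]<p/2 .$$
It follows that $\sum_j\theta_j>\theta$.

For a fully uniform $v$, the $m$ partial sums are independent and have the same marginal laws as the $Y_j$. The halfspace $\{\xi\cdot v\ge\sum_j\theta_j\}$ therefore has measure at least $(p/2m)^m$. It contains no decoy, so $p\le2m\,2^{-D/(2m)}$. The same holds for $-v^*$.

Now run the algorithm with an oracle which ignores $\pm v^*$. Under our conditioning its calls are fixed. This run agrees with the true one except with probability $4qm\,2^{-D/(2m)}$. Its output is independent of the unseen coordinates, so its expected error is at least $\frac12(1-nm/M)$. Averaging gives a fixed instance with the claimed error. ∎

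### 5.2. The Remaining Requirements

The class of all $h_v$ has an efficient statistical query learner. Under any marginal, the query $\phi_a((a',y),b)=1_{a'=a}\,y(2b-1)$ has mean $v_a\Pr[a]$, so $M$ queries of tolerance $\epsilon/(4M)$ suffice.

**Proposition 1**

(a) *Two examples per task are needed.* For this class and the flip, if each auxiliary task has one example, then expected error below $1/4$ requires more than $M/2$ target examples.

(b) *Each level must pay for the rank of the preceding one.* For each $1\le l\le L$ there is a hierarchy with $K_{l-1}=M+1$ in which expected error below $1/4$ requires more than $M/2$ examples in total from $\mathcal T_l$.

(c) *The base learner must be distribution-free.* Let $K\ge2$ be a power of two, let $\tau\le1/(40K)$, and fix any number of auxiliary tasks. Relative to a random oracle, there are a class, a group of order $K$ and an invariant marginal under which $K-1$ queries of tolerance $\tau$ identify the target. Yet with two examples per auxiliary task and at most $1/(20K\tau)$ target examples, expected error $1/4$ requires $2^{K-1}/(10K)$ oracle calls, counting those made to classify a test point.

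*Proof.* In each part, draw $v$ and the transformations of the auxiliary tasks independently and uniformly.

(a) A single auxiliary example is independent of $v$. The expected error at a position not seen in the target sample is $1/2$.

(b) Let $\mathcal F_0=\dots=\mathcal F_{l-1}$ flip the positions independently, and let $\mathcal F_l$ be trivial. Since $P_v$ is affine in $v$, the rank is at most $M+1$. Tasks outside $\mathcal T_l$ are independent of $v$, and we conclude as in (a).

(c) Let $M=K-1$, and index the positions by the nonzero vectors of $\mathbb F_2^{\log K}$. An element $f$ of this group flips position $a$ when $f\cdot a=1$. The vectors $v$ fall into $2^{K-1}/K$ orbits of equal size.

Add to the domain a set $U$, fixed pointwise by the group and much larger than the total sample. On $U$ let $h_v=\mathcal O([v],\cdot)$, where $[v]$ is the orbit of $v$ and $\mathcal O$ is the random oracle. Give the original domain mass $2K\tau$ and spread the rest uniformly on $U$. The mean of $\phi_a$, extended by zero to $U$, has sign $v_a$ and magnitude above $\tau$. These queries therefore identify $v$.

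The flips at any two positions are independent and uniform. Consider the modified experiment in which $U$ is labeled by a random function unrelated to $\mathcal O$, and target examples outside $U$ get random labels. The learner's view is then independent of $v$, and its expected error on $U$ contributes at least $0.47$. The two experiments can be coupled to agree unless the target sample meets the original domain or an oracle call hits $[v]$. Within the stated budgets each event has probability at most $1/10$. The true expected error is therefore at least $0.27$. ∎

## 6. Summary

Every class which is efficiently learnable by distribution-free statistical queries can be learned in a hierarchy of related tasks from two examples per auxiliary task, in time polynomial in the rank of the root. The root pays for the complexity of the class. Each deeper level, including the target, pays a polynomial in the rank of the level before it. Pairs, distribution-freeness and some polynomial dependence on the ranks are all necessary, and an ERM oracle cannot replace the statistical query learner.

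The result assumes a noise-free target, and its exponents have not been optimized. At constant accuracy, the number of target examples needed in polynomial time lies between $\Omega(K_{L-1})$ and $\tilde O(K_{L-1}^5)$. We leave this gap open.
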